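# The minimax rate of bounded convex regression in dimensions four and higher when the model is misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimating the $L^2$ projection $g_*$ of a bounded, possibly nonconvex, regression function $f_*$ onto the convex functions on $(0,1)^d$ bounded by a given constant. The design is uniform and the errors are independent of it. We prove that every estimator has worst-case mean squared error at least of order $\sqrt{(\log n)/n}$ when $d=4$ and $n^{-2/d}$ when $d\ge5$, even without noise. Least squares attains these rates if the errors are centered and have a moment of order greater than two. Thus least squares, which is known to be suboptimal in these dimensions when $f_*$ is convex, is minimax up to a constant factor under misspecification. The proof uses the nonconvex part of $f_*$ to impose an error-correcting code on the projection.

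**MSC subject classifications:** Primary 62G08, 62C20; secondary 52A41.

**Keywords and phrases:** Convex regression, model misspecification, minimax lower bounds, extremal convex functions.

## 1. Introduction

Suppose that we observe independent and identically distributed (iid) pairs $(X_i,Y_i)$, $1\le i\le n$, with $Y_i=f_*(X_i)+\varepsilon_i$, where $X_i$ is uniform on $(0,1)^d$ and $f_*$ is bounded. Let $\mathcal G$ be the set of convex functions from $(0,1)^d$ to $[-B,B]$, and let $\hat g_n$ minimize $\sum_i(Y_i-g(X_i))^2$ over $\mathcal G$. We do not assume that $f_*$ is convex, so the target is the minimizer $g_*$ of $\|g-f_*\|$ over $\mathcal G$.

Lim [10, Corollary 4.2] showed that $\|\hat g_n-g_*\|^2=\mathcal O_p(b_n)$, where

$$b_n=\begin{cases}n^{-4/(d+4)},&d\le3,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d\ge5.\end{cases}\tag{1.1}$$

When $f_*\in\mathcal G$ and the errors are Gaussian, the minimax rate is $n^{-4/(d+4)}$ in every dimension [6]. The first line of (1.1) is therefore sharp. The other two lines might appear to reflect a defect of least squares that a better estimator would remove. We show that no estimator improves on

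$$\psi_n\triangleq\begin{cases}\sqrt{(\log n)/n},&d=4,\\ n^{-2/d},&d\ge5.\end{cases}\tag{1.2}$$

Our contributions are the following.

1. Our main result (Theorem 3.1) states that, for $d\ge4$, every estimator of $g_*$ has risk at least $c\psi_n$ at some bounded $f_*$. No logarithmic factor is lost. The bound holds for all errors independent of the design, including zero errors, so replicating observations does not help.

2. The bound is attained by $\hat g_n$ under a moment condition on the errors (Theorem 3.2). This follows readily from an inequality of Wang [15]. Hence $\psi_n$ is the minimax rate.

3. Our main tool (Proposition 4.1) is a fact about convex functions. Given a list of smooth, strongly convex functions on a connected region, one linear penalty of polynomial size confines every convex function, approximately, to the nonnegative combinations of the list plus an affine function. A misspecified $f_*$ can contain such a penalty.

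Earlier work falls into three groups.

1. When $f_*\in\mathcal G$, Han and Wellner [6] obtained the rates (1.1). Kur, Gao, Guntuboyina and Sen [9] proved that the worst-case risk of $\hat g_n$ is $n^{-2/d}$ up to logarithms for $d\ge5$. Wang [15] found its exact order $\psi_n$ for $d\ge4$, and Cheng and Zhang [3] studied fixed strongly convex functions. These lower bounds concern least squares only.

2. When $f_*\notin\mathcal G$, the univariate case is treated in [5]. Rakhlin, Sridharan and Tsybakov [12] showed that misspecification can slow prediction over large classes, but their lower bound is not about estimating the projection. For $g_*$, we know of no published lower bound for all estimators beyond $n^{-4/(d+4)}$.

3. Lower bounds for testing convexity [8] and for estimating Wasserstein distances [11] also hide fine structure from the sample. Those arguments lose powers of $\log n$.

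Several ideas in our proof have earlier sources. The rigidity of polyhedral convex functions whose pieces meet in threes is due to Johansen [7] and Bronshtein [2]. The use of a paraboloid with flat pieces follows [9]. The stopped multiscale sum for $d=4$ follows Ajtai, Komlós and Tusnády [1]; see also [15]. The codes combine polynomial secret sharing [13], concatenation [4] and coset coding [16].

Section 2 fixes notation and Section 3 states the results. Section 4 states the two propositions behind the lower bound. All proofs are in Appendix A.

## 2. Notation and Definitions

We write $(f,g)=\int fg\,dx$ and $\|f\|^2=(f,f)$. The total variation norm of a signed measure is $\|\cdot\|_1$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $d$; a subscript $\eta$ allows dependence on $\eta$. Let $q(x)=|x|^2/2$ and $\mathcal D=[-1,2]^d$. We call $G\in C^3(\mathbb R^d)$ *regular* if $\frac12I\preceq D^2G\preceq2I$. We write $g^\delta$ for the convolution of $g$ with a standard symmetric mollifier of radius $\delta$.

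**Rescaling.** For a cube $Q=x_Q+[0,s]^d$ and a differentiable function $g$, let

$$g_Q(x)=s^{-2}g(x_Q+sx),\qquad \mu(g)=\sup_{x,y\in\mathcal D}|\nabla g(x)-\nabla g(y)|.$$

**Poisson samples.** For $|f|\le1/2$, let $P_{m,f}$ be the law of a Poisson process of points $(x,y)$, with $x$ in the domain of $f$ and $y=\pm1$, that has intensity $m(1+yf(x))$. Two Poisson laws with intensities $\lambda,\lambda'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2\}$. Hence

$$\|P_{m,f}-P_{m,f'}\|_1\le2\sqrt m\,\|f-f'\|.\tag{2.1}$$

## 3. Main Theorem on the Minimax Rate

Fix $A,B>0$. We use the following assumptions.

A1. The $X_i$ are iid uniform on $(0,1)^d$. The $\varepsilon_i$ are iid and independent of the $X_i$.

A2. $f_*$ is measurable and $|f_*|\le A$.

A3. $\mathbb E\varepsilon_1=0$, and $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>2$.

**Theorem 3.1.** *Let $d\ge4$ and assume A1. There are $c>0$ and $n_0$, depending only on $d,A,B$, such that for $n\ge n_0$ every possibly randomized estimator $\tilde g_n$ satisfies*

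$$\sup_{|f_*|\le A}\mathbb E\|\tilde g_n-g_*\|^2\ge c\,\psi_n.$$

*The same holds if any number of replicates $f_*(X_i)+\varepsilon_{ij}$ is observed at each $X_i$.*

**Theorem 3.2.** *Let $d\ge4$ and assume A1–A3. For $n\ge2$,*

$$\mathbb E\|\hat g_n-g_*\|^2\le\mathbb E\|\hat g_n-f_*\|^2-\|g_*-f_*\|^2\le C\psi_n,$$

*where $C$ depends only on $d,A,B$ and the law of the errors.*

The first inequality holds for every $\mathcal G$-valued estimator, which gives the following.

**Corollary 3.1.** *Let $d\ge4$. Under A1–A3, the minimax risk for estimating $g_*$ is of exact order $\psi_n$. So is the minimax excess risk among $\mathcal G$-valued estimators. Least squares attains both.*

**Remark 3.1** (Comparison with Existing Works When $d=4$). Wang [15] showed that least squares loses a factor $\sqrt{\log n}$ against the well-specified minimax rate $n^{-1/2}$. Under misspecification, every estimator loses this factor. The factor $\log n$ in (1.1) can be reduced to $\sqrt{\log n}$ and no further.

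**Remark 3.2** (Comparison with Existing Works When $d\ge5$). Theorem 3.1 raises the lower bound for all estimators from $n^{-4/(d+4)}$ to $n^{-2/d}$. The last line of (1.1) cannot be improved by any factor tending to infinity.

**Remark 3.3.** These are worst-case statements. The least favorable $f_*$ is rough and depends on $n$, and we make no claim about a fixed or smooth $f_*$.

## 4. Construction of the Least Favorable Functions

Subtracting a function $r$ from $f_*$ adds the linear penalty $2(r,g)$, plus a constant, to $\|g-f_*\|^2$. The next proposition shows that such a penalty can enforce all linear inequalities satisfied by a given family. After a small modification, the members of the family incur almost no penalty.

**Proposition 4.1.** *Let $d\ge3$ and let $T\ge2$ be an integer. Let $O\subset[-\frac12,\frac32]^d$ be the interior of a union of closed cubes of the grid $T^{-1}\mathbb Z^d$. Assume that $O$ is connected and that its closure contains a segment of length one. Let $\mathcal F$ be a family of regular functions that satisfy $|D^3G|\le T$ on $O$ and have at most $T$ distinct restrictions to $O$. Then there is a function $r$ supported in $O$, with $|r|\le T^C$ and $(r,g)\ge0$ for all convex $g$, such that the following hold.*

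*(a) For each $G\in\mathcal F$ there is a convex $\tilde G$ such that $\tilde G-G$ has compact support in $O$, $|\tilde G-G|\le1/T$, and $(r,\tilde G)\le1/T$.*

*(b) Let $1/T\le\theta\le1$. Let $\Lambda$ be a signed measure on $\mathcal D$ that annihilates affine functions, is supported within distance $\theta$ of $O$, and has $\|\Lambda\|_1\le T$. Then every smooth convex $g$ satisfies*

$$\Lambda(g)\le(r,g)+C\mu(g)\Big(\sup_{G\in\mathcal F}[\Lambda(G)]^++\theta\|\Lambda\|_1\Big).$$

It is important that $r$ does not depend on $\Lambda$. We will let $\mathcal F$ encode the words of a code, and add to $-r$ a weak signal that follows either this code or a nearly disjoint one. The sample cannot tell which. In the first case the signal rewards curvature, and in the second it almost does not.

**Proposition 4.2.** *Let $d\ge4$ and $0<\eta<1$. For all sufficiently large $m$, there are $\gamma\in[c_\eta\psi_m,\psi_m]$ and finitely supported laws $\pi_0,\pi_1$ on functions $\zeta$ with the following properties. Each $\zeta$ vanishes outside $\mathcal D$, is orthogonal to affine functions, and satisfies $|\zeta|\le1/4$. Moreover:*

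*(i) $\big\|\int P_{m,f+\zeta}\,d\pi_0-\int P_{m,f+\zeta}\,d\pi_1\big\|_1\le\eta$ for every measurable $f:\mathcal D\to[-\frac14,\frac14]$.*

*(ii) For $\zeta$ in the support of $\pi_i$ and every Lipschitz convex $g$ on $\mathbb R^d$, we have $(\zeta,g)\le C(i+\eta)\gamma\operatorname{Lip}(g)$, where $C$ depends only on $d$.*

*(iii) For $\zeta$ in the support of $\pi_1$, there is a convex $\tilde G$, equal to $q$ outside $\mathcal D$, with $(\zeta,\tilde G)\ge\gamma$.*

For $d\ge5$, the signal lives at the scale $m^{-1/d}$, where a bounded penalty can enforce only codes of bounded length. We therefore concatenate codes over about $\log\log m$ scales, using the fact that larger cubes need penalties of smaller amplitude. For $d=4$, long codes can be enforced directly, but the signal must be spread over about $\log m$ scales.

## Appendix A: Proofs

We begin with two lemmas, then prove the propositions, and finally prove the theorems.

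**Lemma A.1.** *Let $Q$ range over cubes in $[0,1]^d$ with a common side $s$ and disjoint interiors. If $g$ is smooth, convex and Lipschitz on $\mathbb R^d$, then $\sum_Q|Q|\,\mu(g_Q)\le C\operatorname{Lip}(g)$.*

*Proof.* Let $y$ be the center of $Q$ and $\rho=2\sqrt d\,s$. Let $v\ge0$ be $g$ minus its tangent plane at $y$. Suppose that $|z-y|\le\rho$ and $\nabla v(z)=te$, where $t\ge0$ and $|e|=1$. Then $v(x)\ge t(e\cdot(x-y)-\rho)$.

On the sphere $|x-y|=2\rho$, the outward derivative of $v$ is at least $v(x)/(2\rho)$. It is thus nonnegative, and at least $t/4$ where $e\cdot(x-y)\ge3\rho/2$. The divergence theorem gives $|Q|\mu(g_Q)\le C\int_{|x-y|\le2\rho}\Delta g$. These balls have bounded overlap and lie in a fixed ball, on which $\int\Delta g\le C\operatorname{Lip}(g)$. □

**Lemma A.2.** *Let $P_{k,v}$, for $1\le k\le L$ and $v$ in a finite set, be laws with $\|P_{k,v}-P_{k,v'}\|_1\le\epsilon$. Let $\bar P_k$ be their average over $v$. If any $t$ of $V_1,\dots,V_L$ are independent and uniform, then*

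$$\Big\|\mathbb E\bigotimes_kP_{k,V_k}-\bigotimes_k\bar P_k\Big\|_1\le\sum_{s>t}\frac{(L\epsilon)^s}{s!}.$$

*Proof.* Expand the product of $\bar P_k+(P_{k,V_k}-\bar P_k)$. A term containing $s$ differences has norm at most $\epsilon^s$, and has mean zero if $1\le s\le t$. □

### Proof of Proposition 4.1

The proof has six steps. Replacing $T$ by a fixed multiple, we may assume that $T$ is large. Choose $G_0,\dots,G_{T-1}\in\mathcal F$, with repetitions if necessary, representing all restrictions to $O$.

**Step 1: A curve through $O$.** There is a smooth unit-speed arc $\Gamma$ of length at most $T^C$ that passes within $C/T$ of every point of $O$, stays at distance at least $c/T$ from the complement of $O$, and satisfies

$$|\Gamma''|\le CT,\qquad|\Gamma(s)-\Gamma(s')|\ge c\min(|s-s'|,1/T).$$

To construct it, take a spanning tree of the face-adjacency graph of the cubes, and a closed walk that uses each tree edge twice. Mark two interior points on each face, in a translation invariant way, and use them for the two crossings. Within a cube, the walk matches the marked points in one of finitely many ways. Since $d\ge3$, each matching can be realized by disjoint smooth arcs that are straight and normal to the faces near their ends. Fix one realization of each matching, scale by $1/T$, and delete a piece of length $c/T$ from the resulting loop.

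Solving $\nu'=-(\nu\cdot\Gamma'')\Gamma'$ gives a unit normal field $\nu$ with $|\nu'|\le CT$.

**Step 2: The functions $\tilde G$.** Put

$$\kappa=T^{-3},\quad h=T^{-7},\quad\sigma=T^{-8},\quad w=T^{-10},\quad\delta=T^{-13}.$$

Let $s_k=k\sigma$, $p_k=\Gamma(s_k)$, $\varsigma_k=(-1)^{\lfloor k/T\rfloor}$ and $y_j=(j+\frac12)w$. Congruences are modulo $T$. For $k\equiv j$, define the affine function

$$l_k(x)=G_j(p_k)+\nabla G_j(p_k)\cdot(x-p_k)+\varsigma_k\kappa\{\nu(s_k)\cdot(x-p_k)-y_j\}+\kappa^2.$$

We call $\varsigma_k$ its sign. For fixed $j$, the sites $s_k$ have spacing $h$ and alternate in sign. If $G=G_j$ on $O$, set $\tilde G=\max(G,\max_{k\equiv j}l_k)$. By strong convexity, $l_k>G$ only within $C\kappa$ of $p_k$, and $0\le\tilde G-G\le C\kappa^2$. This proves the first two claims in (a).

Let $x$ be within $\delta$ of $\Gamma(s)+y\nu(s)$, where $0\le y\le Tw$ and $s$ is at least $10h$ from the ends. Let $k\equiv j$ and $u=s-s_k$. Then

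$$x-p_k=u\Gamma'(s)+O(Tu^2+Tw),\qquad\nu(s_k)\cdot(x-p_k)=y+O(Tu^2+\delta).$$

Let $H\in[\frac12,2]$ be the second derivative of $G_j$ at $\Gamma(s)$ in the direction $\Gamma'(s)$. For $|u|\le10h$, Taylor's theorem gives

$$l_k(x)-G_j(x)=\kappa^2+\varsigma_k\kappa(y-y_j)-\tfrac12Hu^2+O(h^2/T^2).\tag{A.1}$$

For $10h<|u|\le T^{-2}$, the left side is at most $\kappa^2+\varsigma_k\kappa(y-y_j)-u^2/6$, by strong convexity and $|x-p_k|\ge0.9|u|$. For $|u|>T^{-2}$ it is negative, because $|x-p_k|\ge cT^{-2}$. Three facts follow.

- We have $\tilde G_j(x)=\max_{k\equiv j}l_k(x)>G_j(x)$.
- Among planes of a given sign, the largest belongs to one of the two nearest sites. It belongs to the nearest if $s$ is at least $\sigma/2$ from their midpoint, since the quadratic terms in (A.1) then differ by at least $h^2/(2T)$.
- If $|y-y_j|\ge w/2$, the largest plane has the sign of $y-y_j$, since $\kappa w=Th^2$.

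**Step 3: The affine pieces.** For $0\le i\le T$, and for $k$ in the range covered by Step 2, define the nodes

$$x_{k,i}=\Gamma(s_k+\sigma/2)+iw\,\nu(s_k+\sigma/2).$$

Let $\mathcal C(x)$ be the set on which every $\tilde G_j$ equals the plane that is active at the node $x$. This set is closed and convex, and it contains the $\delta$-ball around $x$. We compare neighboring nodes using the three facts above.

From $x_{k,i}$ to $x_{k,i+1}$, only $\tilde G_i$ changes planes, from its nearest negative plane $l^-$ to its nearest positive plane $l^+$. Put $U_{k,i}=\nabla(l^+-l^-)$.

From $x_{k-1,i}$ to $x_{k,i}$, only $\tilde G_j$ with $j\equiv k$ can change planes. If its active sign in row $i$ is $\varsigma_k$, nothing changes. Otherwise it passes from $l_{k-T}$ to $l_{k+T}$. In either case put $V_k=\nabla(l_{k+T}-l_{k-T})$.

Whenever there is a change, the two planes agree at some point $z$ of the coordinate path joining the nodes. Both sets $\mathcal C$ then contain the part of the hyperplane of agreement within $\delta$ of $z$. When there is no change, both contain a full $\delta$-ball around a point $z$ of that path.

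By definition,

$$U_{k,i}-U_{k-1,i}=-\varsigma_kI(k\equiv i)V_k.\tag{A.2}$$

Also $U_{k,i}=2\kappa\nu(s_k)+O(h)$ and $V_k=2hD^2G_j(p_k)\Gamma'(s_k)+O(h/T^2)$. Hence both vectors have length between $h/2$ and $1$, and the angle between the lines they span is at least $c$.

**Step 4: A nonnegative functional.** For a node $x$ and $z\in\mathcal C(x)$ with $|z-x|\le1$, put

$$D_{x,z}(g)=g(z)-g(x)+\delta^{-1}\{g(x-\delta(z-x))-g(x)\}.$$

All three points lie in $\mathcal C(x)$, so $D_{x,z}(\tilde G_j)=0$ for every $j$. For smooth convex $g$,

$$0\le g(z)-g(x)-\nabla g(x)\cdot(z-x)\le D_{x,z}(g).\tag{A.3}$$

For each pair of neighbors, list the point $z$ of Step 3 and the points $z+\delta e$. Here $e$ runs over an orthonormal basis of the directions of the hyperplane, or of $\mathbb R^d$ if there is no change. Let $D$ be the sum of the functionals $D_{x,z'}$ over all pairs, both nodes $x$ of the pair, and all listed points $z'$. Then $\|D\|_1\le T^C$.

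**Step 5: Rigidity.** Let $g$ be smooth and convex, and write $\approx$ for equality up to $T^CD(g)$. We claim that there are $a_j\ge0$ and an affine $l$ such that

$$g-l-\sum_ja_j\tilde G_j\ \text{ and its gradient are }\approx0\text{ at every node }x_{k,0}.\tag{A.4}$$

By (A.3), the tangent planes of $g$ at neighboring nodes differ by at most $D(g)$ at the listed points. Hence

$$\nabla g(x_{k,i+1})-\nabla g(x_{k,i})\approx\alpha_{k,i}U_{k,i},\qquad\nabla g(x_{k,i})-\nabla g(x_{k-1,i})\approx\beta_{k,i}V_k,$$

with $\beta_{k,i}=0$ when there is no change of planes. We may take $\alpha_{k,i}\ge0$, because $\nabla g$ is monotone and $U_{k,i}\cdot\nu\ge\kappa$. Going around four neighboring nodes and using (A.2), we get

$$(\alpha_{k,i}-\alpha_{k-1,i})U_{k,i}\approx\{\beta_{k,i+1}-\beta_{k,i}+\varsigma_kI(k\equiv i)\alpha_{k-1,i}\}V_k.$$

By the angle bound, both coefficients are $\approx0$. We now sum at most $T^C$ of these relations, so the errors remain of the same form. Summing over $k$ gives $\alpha_{k,i}\approx a_i$ for some $a_i\ge0$. Summing over $i$ gives $\beta_{k,0}-\beta_{k,T}\approx\varsigma_ka_j$, where $j\equiv k$.

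All active signs are negative in row $0$ and positive in row $T$. If $\varsigma_k=-1$, then $\beta_{k,0}=0$. If $\varsigma_k=1$, then $\beta_{k,T}=0$, so $\beta_{k,0}\approx a_j$. Thus the gradient increments of $g$ along row $0$ are approximately those of $F=\sum_ja_j\tilde G_j$. The tangent planes of $g-F$ at consecutive nodes also agree at $z$ up to $D(g)$. Summing over $k$ proves (A.4).

**Step 6: The penalty.** Define $r$ by $(r,g)=T^{C_1}D(g^{\delta'})$, where $\delta'=T^{-C_2}\le1/T$. We choose $C_1$ first and then $C_2$.

Subtracting affine functions, assume that $|\nabla g|\le\mu(g)$ and $|\nabla G_j|\le C$ on $\mathcal D$. Apply (A.4) to $g^{\delta'}$. Put $e=D(g^{\delta'})$, $a=\sum_ja_j$ and $E=g-l-\sum_ja_jG_j$. At the nodes of row $0$ we have $|E|\le(\mu(g)+a)/T+T^Ce$. The gradient part of (A.4) bounds $\nabla l$, and so $|\nabla E|\le C(\mu(g)+a)+T^Ce$ on $\mathcal D$. Therefore, at points of $\mathcal D$ within $\theta$ of $O$,

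$$|E|\le C\theta(\mu(g)+a)+T^Ce.\tag{A.5}$$

Take the midpoint second difference along a unit segment in the closure of $O$. It is at least $1/8$ for each $G_j$ and at most $\mu(g)$ for $g$. By (A.5) with $\theta=1/T$, it follows that $a\le C\mu(g)+T^Ce$.

Now $\Lambda(g)=\sum_ja_j\Lambda(G_j)+\Lambda(E)$ and $|\Lambda(G_j)|\le CT$. This proves (b) for a sufficiently large $C_1$ that does not depend on $C_2$.

Finally, $D(\tilde G)=0$ gives $(r,\tilde G)\le CT^{C_1}\|D\|_1\delta'$. For large $C_2$ this is at most $1/T$, and $r$ is supported in $O$. Also $|r|\le CT^{C_1}\|D\|_1\delta'^{-d}\le T^C$. □

### Proof of Proposition 4.2

By mollification, it suffices to prove (ii) for smooth $g$. We will apply Proposition 4.1 to disjoint regions $O_Q$, each in the coordinates of a cube $Q$ and with the family $\{G_Q:G\in\mathcal F\}$. The penalty obtained is denoted $r_Q$. We write $\tilde G$ for the result of making all the modifications in (a) at once. They have disjoint compact supports, so $\tilde G$ is locally convex and hence convex.

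#### The case $d\ge5$

**Step 1: A tree of cubes.** Fix a large integer $j_0$ with $2^{-j_0}\le\eta$. Put $M_j=2^{j+j_0}$, $L_j=M_j^d$, $T_j=M_j^{3d}$ and $J=\lceil\log_2\log_2m\rceil+1$.

Tile $[0,1]^d$ by equal cubes, called roots or blocks of level $J$. Divide each block of level $j\ge1$ into $L_j$ equal cubic cells. In each cell place a child block of level $j-1$, concentric with the cell and smaller by the factor $1-2/M_j$. Blocks of level $0$ are called leaves. For large $j_0$, the blocks of each level have total volume at least $1/2$.

Let $s_j$ be the side at level $j$. Then $s_j/s_0\ge2^{j(j+1)/2}$ and $s_J/s_0=m^{o(1)}$. We can therefore choose the number of roots so that $\frac12m^{-1/d}\le s_0\le m^{-1/d}$.

**Step 2: The code.** Let $\mathbb F_j$ be the field with $L_{j+1}$ elements. Each block $Q$ of level $j$ receives a label $v_Q\in\mathbb F_j$. Index its children $Q_t$ by $t\in\mathbb F_{j-1}$, and fix an injection $(a,b):\mathbb F_j\to\mathbb F_{j-1}^2$. A labeling has *type* $i\in\{0,1\}$ if all roots have label $i$ and, for every block $Q$ that is not a leaf, there is $u_Q\in\mathbb F_{j-1}$ with

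$$v_{Q_t}=u_Q+a(v_Q)t+b(v_Q)t^2\quad\text{for all }t.$$

If two such labelings differ at $Q$, they agree on at most two children of $Q$. Under $\pi_i$, the labeling has type $i$ and the $u_Q$ are independent and uniform.

**Step 3: Writing labels into convex functions.** Fix a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and $c_0>0$ with $c_0|D^2\chi|\le1/2$. At level $j$, let $\rho_j=1/(4L_{j+1})$, and enumerate the points $4k\rho_je_1$, $0\le k<L_{j+1}$, as $p_v$ with $v\in\mathbb F_j$. For a labeling $v$, define $G_v$ by adding to $q$, for every non-root block $Q$ of level $j$, the bump

$$c_0s_j^2\rho_j^2\,\chi\Big(\frac{x-x_Q-s_jp_{v_Q}}{s_j\rho_j}\Big).$$

This bump is centered on an edge of $Q$. It lies inside the cell containing $Q$, and misses the children of $Q$ and their bumps. Thus all bumps have disjoint supports, and $G_v$ is regular. Let $\mathcal F=\{G_v:v\text{ has type }1\}$.

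Now fix a labeling $v$ of type $i$. Put $Z_Q=0$ for roots, and otherwise

$$Z_Q(g)=\frac1{c_0\rho_j^2}\sum_{k=0}^3(-1)^k\binom3k g_Q(p_{v_Q}+k\rho_je_1).$$

Third differences annihilate quadratics, so $Z_Q(G_{v'})=I(v'_Q=v_Q)$. For $Q$ of level $j\ge1$, let $\Lambda_Q=L_j^{-1}\sum_tZ_{Q_t}-Z_Q$. Considering the cases $v'_Q=v_Q$ and $v'_Q\ne v_Q$, Step 2 gives

$$\sup_{G\in\mathcal F}\Lambda_Q(G)\le2/L_j+i\,I(Q\text{ is a root}).$$

Let $O_Q$ be the interior of $Q$ with its children removed. These sets are connected and pairwise disjoint, and $\Lambda_Q$ is supported in the closure of $O_Q$. The restriction of $G\in\mathcal F$ to $O_Q$ is determined by the label of $Q$ and by $u_Q$, so there are at most $L_{j+1}L_j\le T_j$ restrictions. In the coordinates of $Q$, third derivatives on $O_Q$ are at most $CM_j^{d+1}\le T_j$, and $\|\Lambda_Q\|_1\le CM_j^{2d+2}\le T_j/M_j$. Proposition 4.1 with $T=T_j$ and $\theta=1/T_j$ yields

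$$\Lambda_Q(g)\le(r_Q,g_Q)+C\mu(g_Q)\{1/M_j+i\,I(Q\text{ is a root})\}.\tag{A.6}$$

**Step 4: Proof of (ii) and (iii).** Let $\operatorname{ave}_j$ denote the average over blocks of level $j$. Define functions $r$ and $\xi$ by

$$(r,g)=\sum_{j=1}^J\operatorname{ave}_j(r_Q,g_Q),\qquad(\xi,g)=\operatorname{ave}_0Z_Q(g^{s_0/T_1}).$$

The function $r$ depends on neither $v$ nor $i$. Its pieces have disjoint supports, so

$$|r|\le2\max_js_j^{-2}T_j^C\le2s_0^{-2}\max_j2^{-j(j+1)}T_j^C\le C_\eta s_0^{-2}.$$

Likewise $|\xi|\le C_\eta s_0^{-2}$. The function $\xi$ is supported in the cells of the leaves, and in each such cell it depends only on the label of the leaf.

Mollification changes $Z_Q(g)$ at a leaf by at most $\mu(g_Q)/M_1$. By telescoping, $\operatorname{ave}_0Z_Q=\sum_j\operatorname{ave}_j\Lambda_Q$. Since $\sum_j1/M_j\le\eta$, (A.6) and Lemma A.1 give

$$(\xi-r,g)\le C(i+\eta)\operatorname{Lip}(g).$$

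If $i=1$, then $G_v\in\mathcal F$ and $Z_Q(G_v)=1$ at every leaf. On the support of $\xi$ we have $|\tilde G_v-G_v|\le s_1^2/T_1$. Hence

$$(\xi-r,\tilde G_v)\ge1-C/M_1-\sum_j1/T_j\ge1/2.$$

Set $\gamma=c_\eta s_0^2$ and $\zeta=2\gamma(\xi-r)$. For small $c_\eta$, all claims except (i) follow.

**Step 5: Proof of (i).** Regard each root as its own cell. Consider the law of the Poisson sample in the cell of a block, given the label of that block. Let $\epsilon_j$ be the largest $\|\cdot\|_1$ distance between two such laws for the same block of level $j$. By (2.1) and $ms_0^d\le1$, we can make $\epsilon_0$ as small as we wish, uniformly in $m$, by decreasing $c_\eta$.

Given the label of a block, the label of each child is uniform. Given the labels of all children, the samples in their cells are independent. The rest of the sample in the block's cell does not depend on any label. Lemma A.2 with $t=1$ therefore gives

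$$\epsilon_j\le2(L_j\epsilon_{j-1})^2\qquad\text{if }L_j\epsilon_{j-1}\le1.$$

Put $e_j=2\cdot4^dL_{j+1}^2\epsilon_j$, and choose $c_\eta$ so that $e_0\le1/2$. Then $e_j\le e_{j-1}^2$ by induction, so $\epsilon_J\le2^{-2^J}\le m^{-2}$. There are at most $m$ roots, and their samples are independent. This proves (i).

#### The case $d=4$

**Step 1: The code.** Fix a large power of two $R\ge1/\eta$, and a small $\beta>0$ with $\beta\log(e/\beta)\le1/(4R^2)$. Let $K$ be a large integer, to be chosen of order $\log m$. Let $M$ be the smallest power of two such that $L=M^4$ satisfies $\beta L\ge5K\log_2R$. Then $L\le C_\eta K$.

Let $t=\lceil\beta L\rceil$, and let $b$ be the least integer with $2^b>\sum_{k<t}\binom Lk$. Greedily choose $a_1,\dots,a_L\in\{0,1\}^b$ so that any $t$ are linearly independent modulo two. The vectors $((-1)^{a_k\cdot y})_{k\le L}$, $y\in\{0,1\}^b$, form a group $\mathcal W_1$ under coordinatewise multiplication, with $|\mathcal W_1|\le2e^{L/(4R^2)}$.

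By Hoeffding's inequality and a union bound, some $z^*\in\{\pm1\}^L$ has $z^*\cdot w\le L/R$ for all $w\in\mathcal W_1$. Let $\mathcal W_0$ be the coset $z^*\mathcal W_1$. Then

$$z\cdot w\le(i+1/R)L\qquad\text{for }z\in\mathcal W_i,\ w\in\mathcal W_1.\tag{A.7}$$

Any $t$ coordinates of a uniform element of $\mathcal W_i$ are independent and uniform.

**Step 2: Signals at $K$ scales.** The cells of level $k$ are the grid cubes in $[0,1]^4$ of side $h_k=M^{-1}R^{1-k}$. For $1\le k\le K$, the blocks of level $k$ are the grid cubes of side $Mh_k$. Each contains $L$ cells of its level, and there are at most $R^{4K}$ blocks in all.

Fix a smooth $\varphi$ supported in $(\frac14,\frac34)^4$, orthogonal to polynomials of degree at most two, with $\|\varphi\|=1$. For a cell $S$ of level $k$, put $\varphi_S(x)=\varphi((x-x_S)/h_k)$. Summing over the cells of level $k$, define

$$\xi_k=h_k^{-2}\sum_Sz_S\varphi_S,\qquad u_k=h_k^2\sum_Sw_S\varphi_S.$$

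Let $\xi=\sum_{k\le K}\xi_k$. Under $\pi_i$, the vectors $(z_S)$ of the different blocks are independent and uniform on $\mathcal W_i$.

Put $\epsilon=1/(4\lambda\sqrt K)$, where $\lambda$ is a large absolute constant. Let $\mathcal F$ consist of the regular functions $G=q+\epsilon\sum_{k\le K}u_k$ for which the vector $(w_S)$ of every block lies in $\mathcal W_1\cup\{0\}$. The partial sums $G_k=q+\epsilon\sum_{j\le k}u_j$ satisfy

$$|D^3G_k|\le C\epsilon/h_k,\qquad|G-G_k|\le C\epsilon h_{k+1}^2.\tag{A.8}$$

Expand $G_{k-1}$ to second order on each cell of level $k$. For a block $Q$ of that level, this gives

$$\frac1{|Q|}\int_Q\xi_kG_k=\epsilon\Big\{\frac1L\sum_{S\subset Q}z_Sw_S+O(1/R)\Big\}.\tag{A.9}$$

By (A.8), the same holds with $G$ in place of $G_k$.

**Step 3: A good function under $\pi_1$.** Choose $u_1,u_2,\dots$ in turn, writing $H_k=D^2(u_1+\dots+u_k)$. On a block of level $k$, take $w=z$ if $|H_{k-1}|\le\lambda\sqrt K$ throughout the block, and $w=0$ otherwise. Then $|H_K|\le\lambda\sqrt K+C$, so $G\in\mathcal F$.

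On each cell of level $k$, $D^2u_k$ is bounded and has mean zero, while $H_{k-1}$ oscillates by at most $C$. Hence $\|H_k\|^2\le\|H_{k-1}\|^2+C$, and so $\|H_k\|^2\le CK$.

On a block of level $k$, $H_{k-1}$ oscillates by at most $CM=o(\sqrt K)$. Thus $|H_{k-1}|\ge\lambda\sqrt K/2$ throughout each block where $w=0$. By Chebyshev's inequality, these blocks have total volume at most $C/\lambda^2\le1/4$ at each level. For large $R$, (A.9) now gives

$$(\xi,G)\ge\epsilon K/2.\tag{A.10}$$

**Step 4: Inequalities satisfied by $\mathcal F$.** On each cell of level $k+1$, let $I_kg$ be the polynomial of degree at most two that best approximates $g$ in $L^2$ on the one-dimensional edges of the cell. Such a polynomial is determined by its values on the edges. Hence $I_k$ reproduces these polynomials, and $|I_kg|$ is at most $C$ times the maximum of $|g|$ on the edges.

For a block $Q$ of level $k$, let $E_Q$ be the union of the edges of the level $k+1$ cells in $Q$, and define

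$$\Lambda_Q(g)=\frac1{|Q|}\int_Q\Big\{\xi_kI_kg+\sum_{j<k}\xi_j\,(I_k-I_{k-1})g\Big\}.$$

This is a measure on $E_Q$ that annihilates affine functions. In the coordinates of $Q$, its norm is at most $CM^2$. By telescoping,

$$\sum_Q|Q|\Lambda_Q(g)=(\xi,I_Kg),\tag{A.11}$$

where the sum runs over the blocks of all levels.

Each $G\in\mathcal F$ equals $G_k$ on $E_Q$. By (A.8), on $Q$ we have $|I_kG-G_k|\le C\epsilon h_k^2/R^3$ and $|I_{k-1}G-G_k|\le C\epsilon h_k^2$. Also $\sum_{j<k}|\xi_j|\le C/(Rh_k)^2$. Together with (A.7) and (A.9), these bounds show that under $\pi_i$,

$$\sup_{G\in\mathcal F}\Lambda_Q(G)\le\epsilon(i+C/R).\tag{A.12}$$

**Step 5: Proof of (ii) and (iii).** Let $T=R^{C_\eta K}$, with $C_\eta$ a large integer. Number the blocks of all levels consecutively. If $Q$ has number $a$, let $O_Q$ be the interior of

$$E_Q+[2a/T,(2a+1)/T]^4.$$

These sets are connected. They are also disjoint: a point of $O_Q$ has at least three coordinates in $h_{K+1}\mathbb Z+[2a/T,(2a+1)/T]$, and $(2a+1)/T\le h_{K+1}/4$.

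The restriction of $G\in\mathcal F$ to $O_Q$ involves only cells of level at most $k$ whose interiors meet $Q$. There are at most $K+2L$ of these, so there are at most $3^{K+2L}\le T$ restrictions. In the coordinates of $Q$, their third derivatives are at most $CM\le T$, and $\Lambda_Q$ is supported within $\theta=6R^{5K}/T$ of $O_Q$. Moreover, $\theta\|\Lambda_Q\|_1\le\epsilon/R$.

Apply Proposition 4.1, and define $r$ by $(r,g)=\sum_Q|Q|(r_Q,g_Q)$. This function depends on neither $z$ nor $i$. By (A.11), (A.12) and Lemma A.1,

$$(\xi,I_Kg)\le(r,g)+C\epsilon K(i+1/R)\operatorname{Lip}(g).$$

On a cell $S$ of level $K+1$ we have $|g-I_Kg|\le Ch_{K+1}^2\mu(g_S)$. Since $|\xi|\le Ch_K^{-2}$, Lemma A.1 gives $|(\xi,g-I_Kg)|\le C\operatorname{Lip}(g)$. For large $K$ we conclude that

$$(\xi-r,g)\le C\epsilon K(i+\eta)\operatorname{Lip}(g).$$

For the function $G$ of Step 3, (A.10) gives

$$(\xi-r,\tilde G)\ge\epsilon K/2-(Ch_K^{-2}+K)/T\ge\epsilon K/4.$$

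Put $\tau=\beta/(8e)$, $\zeta=\tau m^{-1/2}(\xi-r)$ and $\gamma=\tau m^{-1/2}\epsilon K/4$. We have $|\xi|+|r|\le e^{C_\eta K}$. Taking $K=\lfloor c_\eta\log m\rfloor$ with $c_\eta$ small ensures that $|\zeta|\le1/4$ and that $\gamma$ has the required size. All claims except (i) follow.

**Step 6: Proof of (i).** In dimension four, $\|h_k^{-2}\varphi_S\|=1$. By (2.1), changing one sign $z_S$ changes the law of the sample by at most $4\tau$.

Condition on the signs of all blocks but one. Given the remaining signs, the samples in the cells of that block are independent. By Lemma A.2, replacing $\mathcal W_0$ by $\mathcal W_1$ in that block changes the law by at most

$$2\sum_{s>t}(4e\tau L/s)^s\le2^{1-\beta L}\le2R^{-5K}.$$

Changing the blocks one at a time gives a total distance of at most $2R^{-K}\le\eta$. □

### Proof of Theorem 3.1

**Step 1: Reduction to Poisson samples.** An estimator that sees $f_*(X_i)$ can simulate errors and replicates. It therefore suffices to treat randomized estimators with noiseless data. By scaling and clipping, assume that $A=1$ and $|\tilde g_n|\le B$. Let $\mathcal R$ be the maximal risk of $\tilde g_n$, and let $\Pi$ be the projection onto $\mathcal G$.

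Fix $f$ with $|f|\le1/2$, and divide $(0,1)^d$ into $N^d$ equal cubes. Let $f_N$ take independent values $\pm1$ on the cubes, with means equal to the averages of $f$ there. As $N\to\infty$, the law of $(X_i,f_N(X_i))_{i\le n}$ converges in total variation to that of $n$ iid pairs with $Y_i=\pm1$ and $\mathbb E(Y_i\mid X_i)=f(X_i)$. Since $\mathcal G$ is totally bounded in $L^2$,

$$\|\Pi f_N-\Pi f\|^2\le(f_N-f,\Pi f_N-\Pi f)\le2\sup_{g\in\mathcal G}|(f_N-f,g)|\to0$$

in probability. So $\tilde g_n$, applied to such pairs, estimates $\Pi f$ with risk at most $\mathcal R$.

A sample from $P_{n,f}$ contains at least $n$ such pairs, except with probability $e^{-cn}$. It thus suffices to prove the lower bound for an estimator $\tilde g$ based on $P_{n,f}$.

**Step 2: The prior.** Let $\alpha=\min(1,B)/(2d)$, $\ell=(\psi_n/\alpha)^{1/4}$ and $m=n\ell^d$. Apply Proposition 4.2 with a constant $\eta$ to be chosen. For large $n$ we have $\frac12\alpha\ell^2\le\psi_m\le\alpha\ell^2$, and so

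$$\gamma\le\alpha\ell^2,\qquad\gamma^2\ge c_\eta\alpha\psi_n.\tag{A.13}$$

Choose $N\ge c\ell^{-d}$ disjoint closed balls $U_k\subset(0,1)^d$ with centers $x_k$ and radius $4\sqrt d\,\ell$. Let $g_0$ be the continuous function that equals $\alpha q$ outside the balls and is affine on each ball. It is convex, and $0\le g_0\le\min(1,B)/4$.

Independently for each $k$, let $\omega_k$ be Bernoulli with mean $\eta$, and draw $\zeta_k$ from $\pi_{\omega_k}$. Set

$$f=g_0+\sum_k\zeta_k\big((\cdot-x_k)/\ell\big).$$

Then $|f|\le1/2$, and $\Pi f$ maximizes $\Psi(g)=2(f-g_0,g-g_0)-\|g-g_0\|^2$ over $\mathcal G$.

**Step 3: Two bounds on $\Psi(\Pi f)$.** Put $W_k(g)=\gamma^{-1}\ell^{-d/2}\|g-g_0\|_{L^2(U_k)}$. For convex $g$, the function $v(x)=(g-g_0)(x_k+\ell x)$ is convex on the ball of radius $4\sqrt d$, where its $L^2$ norm is $\gamma W_k(g)$. By the standard interior estimate for convex functions, its subgradients on $\mathcal D$ are at most $C\gamma W_k(g)$. The supremum of the supporting planes extends $v|_{\mathcal D}$ to $\mathbb R^d$ with this Lipschitz constant. By (ii), writing $W_k=W_k(\Pi f)$,

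$$\Psi(\Pi f)\le\ell^d\gamma^2\sum_k\{2C_1(\omega_k+\eta)W_k-W_k^2\}.\tag{A.14}$$

Next, form $g_1$ from $g_0$ by replacing it, on each ball with $\omega_k=1$, by

$$\alpha q+\alpha\ell^2(\tilde G_k-q)\big((\cdot-x_k)/\ell\big),$$

where $\tilde G_k$ comes from (iii). The function $g_1$ is locally convex, hence convex. A convex function equal to $q$ outside $\mathcal D$ is bounded by $C$ on $\mathcal D$. So $|g_1-g_0|\le C\alpha\ell^2$, and $g_1\in\mathcal G$ for large $n$. For some $C_2\ge1$ and all $0\le t\le1$,

$$\Psi(g_0+t(g_1-g_0))\ge\ell^d\{2t\alpha\ell^2\gamma-C_2t^2\alpha^2\ell^4\}\sum_k\omega_k.$$

By (A.13) we may take $t=\gamma/(C_2\alpha\ell^2)$, which gives

$$\Psi(\Pi f)\ge\ell^d\gamma^2C_2^{-1}\sum_k\omega_k.\tag{A.15}$$

The constants $C_1,C_2\ge1$ depend only on $d$.

**Step 4: The Bayes risk.** Let $\hat\omega_k$ be the posterior mean of $\omega_k$. Samples in different balls are independent. By (i), the laws of the whole sample given $\omega_k=0$ and given $\omega_k=1$ are therefore within $\eta$. It follows that

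$$\mathbb E\hat\omega_k^2=\eta\,\mathbb E(\hat\omega_k\mid\omega_k=1)\le2\eta^2.$$

Let $\Delta^2=N^{-1}\sum_k\mathbb E(W_k-W_k(\tilde g))^2$. Since $\omega_k-\hat\omega_k$ is orthogonal to $W_k(\tilde g)$, we have $N^{-1}\sum_k\mathbb E(\omega_k-\hat\omega_k)W_k\le\Delta$. Taking expectations in (A.14) and (A.15), and completing the square, we obtain

$$\frac\eta{C_2}\le2C_1\Delta+\frac{C_1^2}N\sum_k\mathbb E(\hat\omega_k+\eta)^2\le2C_1\Delta+5C_1^2\eta^2.$$

Choose $\eta=1/(10C_1^2C_2)$. Then $\Delta\ge\eta/(4C_1C_2)$. By the triangle inequality on each ball and (A.13),

$$\mathbb E\|\tilde g-\Pi f\|^2\ge N\ell^d\gamma^2\Delta^2\ge c\alpha\psi_n.\qquad\square$$

### Proof of Theorem 3.2

Here constants may depend on $A$, $B$ and the error law. The first inequality follows from $(f_*-g_*,g-g_*)\le0$ for $g\in\mathcal G$.

For the second, we use inequality (3.7) of Wang [15]. For $d\ge4$, uniform design and independent standard normal $Z_i$, it gives

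$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_iZ_ig(X_i)\Big|\le C\psi_n.$$

By Jensen's inequality, the same bound holds for the corresponding Rademacher average $\mathfrak R_n$.

Put $\phi_g=2f_*g-g^2$. By the definition of $\hat g_n$,

$$\|\hat g_n-f_*\|^2-\|g_*-f_*\|^2\le2\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\phi_g(X_i)-\int\phi_g\Big|+4\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\varepsilon_ig(X_i)\Big|.$$

The first supremum has mean at most $C\mathfrak R_n$, by symmetrization and contraction. Under A3, $\int_0^\infty\mathbb P(|\varepsilon_1|>x)^{1/2}dx<\infty$. The multiplier inequality [14, Lemma 2.9.1] then bounds the mean of the second supremum by $Cn^{-1/2}\max_{k\le n}\sqrt k\,\mathfrak R_k\le C\psi_n$. □
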